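\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ia}{\mathfrak a}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The spectral measures of $\theta$-lex weakly dependent random fields on $\Z^m$ with application to mixed moving average fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the spectral measures of the real-valued, square integrable, stationary random fields on $\Z^m$ that are $\theta$-lex weakly dependent. Regard the first coordinate as time and suppose that some values at different times are correlated. The criterion is that the spectral density exists and is log-integrable in the time frequency, and that each autoregressive coefficient, as a function of the spatial frequency, becomes square integrable after multiplication by a non-zero trigonometric polynomial. This is necessary for all such fields. It is sufficient for Gaussian fields, and for lattice samples of mixed moving average fields whose L\'evy basis has finite variance and a Gaussian part, with no cone condition on the kernel. Without a Gaussian part, no condition on the spectral density is sufficient.

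For Gaussian fields with exponentially decaying covariances, the $\theta$-lex-coefficients decay exponentially, lie between two negative powers, or do not tend to zero. An ideal of polynomials attached to each successive slice decides which case occurs. Only the first is possible for $m\leq2$, and all three occur for $m=3$. For $m\geq3$, no positive bound on the covariances forces $\theta$-lex weak dependence.
\end{abstract}

\noindent{\it MSC 2020: primary 60G10, 60G25, 60G60; secondary 60G15, 60G57, 62M15.}\\[2mm]
{\it Keywords: stationary random fields, weak dependence, prediction theory, outer functions, mixed moving average fields.}

\section{Introduction}

A dependence condition is useful to the extent that one knows which models satisfy it. Curato, Stelzer and Str\"oh \cite{CSS} introduced $\theta$-lex weak dependence, which requires $X_0$ to become independent, as $h\to\infty$, of the values of the field on
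\[
V^h=\{t\in\Z^m: t<_{lex}0,\ \norm{t}_\infty\geq h\}.
\]
They derived a central limit theorem from a moment condition and polynomial decay of the corresponding coefficients $\theta(h)$. They verified the property, under moment conditions, for $\alpha_{\infty,1}$-mixing fields and for mixed moving average fields (MMAF) whose kernel is supported in a proper cone. For the other MMAF they worked with $\eta$-weak dependence. The notion has since been applied to learning and forecasting with spatio-temporal data \cite{BCP,CFPS}, again for cone-shaped kernels.

As far as we know, only sufficient conditions are available for $m\geq2$. We ask which covariance structures a $\theta$-lex weakly dependent field can have, and when the covariance structure decides the property.

Behind this question is a prediction problem, and its nearest relatives are classical. Let $f$ be the spectral density. For $m=1$ the remote past is linearly trivial if and only if $\log f$ is integrable \cite{K}. Chiang \cite{Ch} studied prediction from a half-plane, and Helson and Lowdenslager \cite{HL} showed that $\log f\in L^1$ governs prediction from the whole lexicographic past. For complements of finite sets, regularity means that $|P|^2/f\in L^1$ for some trigonometric polynomial $P\neq0$, see Rozanov \cite{Ro}. Recent work on rigidity in this direction can be found in \cite{L1,L2}. The set $V^h$ is a half-space with a growing hole in its boundary, and none of these criteria applies to it.

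Theorem \ref{thm:main} solves this prediction problem. Write $f=f(\lambda_1,w)$, where $\lambda_1$ is the time frequency. Factorize $f(\cdot,w)=|g_w|^2$ with $g_w$ outer, and expand $1/g_w(z)=\sum_jc_j(w)z^j$. If some values at different times are correlated, the criterion is that this factorization exists and that for every $j$ there is a trigonometric polynomial $P\neq0$ with $Pc_j\in L^2$. Otherwise the problem drops by one dimension. So the condition is logarithmic in time and of Rozanov's type in space. For Gaussian fields that are correlated in time, only the choice of the time coordinate matters, and the rest of the order does not. For $m\geq2$, any symmetric set of rational directions is the set of admissible time directions of some Gaussian field.

We next consider Gaussian fields with exponentially decaying covariances. In the plane, $\theta(h)$ then always decays exponentially, even though the field may be determined by its values outside any finite set. In dimension three the property can fail, and it can also hold with $\theta(h)\asymp h^{-1/2}$, which is too slow for the central limit theorem of \cite{CSS}. The slow rate arises because a polynomial that vanishes on one branch of an irreducible curve must vanish on the other branches too. Theorem \ref{thm:rates} characterizes exponential decay in every dimension and excludes all rates between polynomial and exponential.

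Finally, consider lattice samples of MMAF that are correlated in time and driven by a centered L\'evy basis of finite variance. If the basis has a Gaussian part, our criterion is necessary and sufficient, so it replaces the cone condition of \cite[Proposition 3.11]{CSS}. For every basis without a Gaussian part, every spectral density belongs to an MMAF that is not $\theta$-lex weakly dependent.

Several tools are borrowed. The duality argument goes back to \cite{K,HL}. For processes, the autoregressive coefficients appear in Nakazi's solution \cite{N} of the prediction problem with finitely many additional observations. The use of a finitely generated ideal in Lemma \ref{lem:analytic} is the Bautin ideal method, see \cite{FY}. Hiding a perturbation in smooth noise, as we do for MMAF, is familiar from mixing proofs for linear processes \cite{Go}. We treat only real-valued fields on $\Z^m$, the setting of \cite[Theorem 2.9]{CSS}. Our sufficient conditions make no claim about the larger coefficients obtained by observing a field on all of $\R^m$.

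Section \ref{sec2} presents the spectral criterion. Section \ref{sec3} deals with rapidly decaying covariances and Section \ref{sec4} with MMAF. The longer proofs are collected in Section \ref{sec5}.

\section{Weak dependence and the spectral measure}\label{sec2}

\subsection{Notations}

Throughout, $X=(X_t)_{t\in\Z^m}$ is real-valued, strictly stationary and centered, with $0<E[X_0^2]<\infty$. We write $|t|=\norm{t}_\infty$ and $\T=\R/2\pi\Z$. All tori carry their normalized Haar measure. Put $e_t(\lambda)=e^{it\cdot\lambda}$. The covariance function $r$ and the spectral measure $\mu$ are given by $r(t)=E[X_0X_t]=\int e_t\,d\mu$.

We split $\lambda=(\lambda_1,w)\in\T\times\T^{m-1}$ and set $z=e^{i\lambda_1}$. The \emph{rows} of $\psi\in L^1(\T^m)$ are the functions
\[
\psi_n(w)=\int_\T\psi(\lambda_1,w)z^{-n}\,d\lambda_1,\qquad n\in\Z.
\]
A \emph{polynomial} on a torus is a complex trigonometric polynomial, and its degree is the largest $|t|$ in its spectrum. Polynomials on the one-point space $\T^0$ are constants. We use the standard fact that, for a polynomial $P\neq0$, the set $\{|P|\leq\varepsilon\}$ has measure $O(\varepsilon^\alpha)$ for some $\alpha>0$. The norm of $L^2(\mu)$ is $\norm{\cdot}_\mu$, with the same notation for weights, and $0/0=0$. The positive constants $c$ and $C$ may change from line to line.

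We call $X$ \emph{correlated in time} if $r(t)\neq0$ for some $t$ with $t_1\neq0$. For $m\geq2$, the \emph{slice} of $X$ is $X'=(X_{(0,x)})_{x\in\Z^{m-1}}$.

\subsection{Weak dependence and linear prediction}

For $h\in\N$, the $\theta$-lex-coefficient of \cite[Definition 2.1]{CSS} is
\[
\theta(h)=\sup|Cov(F(X_\Gamma),G(X_0))|.
\]
The supremum runs over finite $\Gamma\subset V^h$, measurable $F$ with $|F|\leq1$, and bounded $1$-Lipschitz $G$. The field is \emph{$\theta$-lex weakly dependent} if $\theta(h)\to0$.

Let $H_h$ be the closed linear span of $\{X_t:t\in V^h\}$ in $L^2$, and let $\rho(h)$ be the norm of the orthogonal projection of $X_0$ onto $H_h$. We denote the same quantity for the slice by $\rho'(h)$, with $\rho'=0$ if $m=1$. Clearly $\rho'\leq\rho$.

\begin{Lemma}\label{lem:linear}
If $\theta(h)\to0$, then $\rho(h)\to0$. If $E|X_0|^{2+\delta}<\infty$ for some $\delta>0$, then $\rho(h)\leq C\theta(h)^{\delta/(2+2\delta)}$. If $X$ is Gaussian, then $\sqrt{2/\pi}\,\rho(h)\leq\theta(h)\leq\rho(h)$.
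\end{Lemma}
\begin{proof}
Let $\mathcal F_h=\sigma(X_t:t\in V^h)$ and $Y_h=E[X_0|\mathcal F_h]$. By \cite[Lemma 5.1]{CSS},
\[
\theta(h)=\sup_G\norm{E[G(X_0)|\mathcal F_h]-E[G(X_0)]}_1.
\]
Truncations of the identity give $\norm{Y_h}_1\leq\theta(h)$. Also $\rho(h)\leq\norm{Y_h}_2$. The first claim follows from uniform integrability of $(Y_h^2)$, and the second by interpolation between $L^1$ and $L^{2+\delta}$. In the Gaussian case $Y_h\sim N(0,\rho(h)^2)$, and $E[G(X_0)|\mathcal F_h]$ is a $1$-Lipschitz function of $Y_h$. Its standard deviation is therefore at most $\rho(h)$.
\end{proof}

\subsection{The spectral criterion}

When $\mu$ has a density $f$, we define its arithmetic and geometric means in the time frequency,
\[
\sigma(w)=\int_\T f(\lambda_1,w)\,d\lambda_1,\qquad \Delta(w)=\exp\int_\T\log f(\lambda_1,w)\,d\lambda_1\leq\sigma(w).
\]
Thus $\sigma=f_0$ is the spectral density of the slice. If $\Delta(w)>0$, let $g_w\in H^2$ be the outer function on the unit disc with $|g_w|^2=f(\cdot,w)$ on the circle and $g_w(0)>0$. Then
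\begin{equation}\label{eq:cj}
\frac1{g_w(z)}=\Delta(w)^{-1/2}\exp\Big(-\sum_{n\geq1}(\log f)_n(w)z^n\Big)=:\sum_{j\geq0}c_j(w)z^j,\qquad|z|<1.
\end{equation}

\begin{Definition}
The field $X$ satisfies condition {\rm(C)} if
\begin{enumerate}[(a)]
\item $\mu$ has a density $f$, and $\Delta>0$ almost everywhere;
\item for every $j\geq0$ there is a polynomial $P\neq0$ on $\T^{m-1}$ with $Pc_j\in L^2(\T^{m-1})$.
\end{enumerate}
\end{Definition}

\begin{Theorem}\label{thm:main}
If $X$ is correlated in time, the following are equivalent:
\[
\text{(i) }\rho(h)\to0,\qquad\text{(ii) }\bigcap_hH_h=\{0\},\qquad\text{(iii) condition {\rm(C)} holds.}
\]
Hence, for such a field, {\rm(C)} is necessary for $\theta$-lex weak dependence, and it is sufficient if the field is Gaussian. The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) hold for every $X$.
\end{Theorem}
\begin{proof}See Section \ref{sec5-1}.\end{proof}

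\begin{Corollary}\label{cor:all}
There is a $\theta$-lex weakly dependent field with the same spectral measure as $X$ if and only if either $r(t)=0$ for all $t\neq0$, or the first of the fields $X,X',X'',\ldots$ that is correlated in time satisfies {\rm(C)}.
\end{Corollary}
\begin{proof}
By Lemma \ref{lem:linear}, such a field exists exactly when $\rho(h)\to0$. If $X$ is not correlated in time, different times span orthogonal spaces, so $\rho=\rho'$. Iterate this and apply Theorem \ref{thm:main}.
\end{proof}

Outside a borderline range, (C) can be read off from the geometric mean.

\begin{Proposition}\label{prop:geo}
Assume that $\mu$ has a density. Condition {\rm(C)} implies that $|P|^2/\Delta\in L^1$ for some polynomial $P\neq0$. Conversely, {\rm(C)} holds if $|P|^2/\Delta\in L^{1+\varepsilon}$ for some polynomial $P\neq0$ and some $\varepsilon>0$.
\end{Proposition}
\begin{proof}
The first claim is the case $j=0$ of (b). For the second, (a) is immediate. Jensen's inequality gives
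\[
\ell(w):=\int|\log f|\,d\lambda_1\leq2\log(1+\sigma)+\log^+(|P|^2/\Delta)+2\big|\log|P|\big|.
\]
So $\ell\in L^p$ for every $p<\infty$. By (\ref{eq:cj}) we have $|c_j|^2\leq C_j(1+\ell)^{2j}/\Delta$, and H\"older's inequality yields (b).
\end{proof}

\begin{Remark}
For $m\geq2$, no finite number of the requirements in (b) is enough. Fix $k\geq0$. Choose an even integrable function $p\geq1$ on $\T^{m-1}$ such that $p\log^2p$ is integrable on no non-empty open set. Define $D\geq0$ by $e^D(1+D)^{2k}=p$, and let $f=\exp(-D(w)(1+\cos\lambda_1))$. Then $c_j=e^{D/2}(D/2)^j/j!$. Hence $c_0,\ldots,c_k\in L^2$, whereas (b) fails for $j=k+1$.
\end{Remark}

\subsection{The role of the order}

For $M\in GL_m(\Z)$, put $X^M_t=X_{M^{-1}t}$. This amounts to using the lexicographic order of another basis of the lattice. The first row $v$ of $M$ is a primitive vector, and the site $t$ of the original field now has time $v\cdot t$.

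\begin{Proposition}\label{prop:order}
\begin{enumerate}[(i)]
\item Whether $X^M$ is correlated in time, and whether it satisfies {\rm(C)}, depend on $M$ only through $\pm v$.
\item Let $m\geq2$ and let $\mathcal D=-\mathcal D$ be any set of primitive vectors. There is a Gaussian field with bounded spectral density such that $X^M$ is $\theta$-lex weakly dependent if and only if $v\in\mathcal D$.
\end{enumerate}
\end{Proposition}
\begin{proof}See Section \ref{sec5-1}.\end{proof}

\section{Fields with rapidly decaying covariances}\label{sec3}

\subsection{Exponential decay}

Suppose that $|r(t)|\leq Ce^{-c|t|}$, or equivalently that $\mu$ has a real-analytic density $f$. Consider the ideal
\[
\ia=\Big\{P\text{ polynomial on }\T^{m-1}:\int|P|^2/\sigma\,dw<\infty\Big\}.
\]

\begin{Definition}
The field $X$ satisfies condition {\rm(E)} if
\begin{equation}\label{eq:E}
f(\lambda_1,w)-\sigma(w)=\sum_{i=1}^lP_i(w)u_i(\lambda_1,w)
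\end{equation}
for some $P_i\in\ia$ and analytic $u_i:\T^m\to\mathbb C$, and if, for $m\geq2$, the slice $X'$ satisfies {\rm(E)} in dimension $m-1$.
\end{Definition}

\begin{Theorem}\label{thm:rates}
Let $X$ have exponentially decaying covariances.
\begin{enumerate}[(i)]
\item If $X$ is correlated in time, then $\rho(h)\to0$ if and only if $\ia\neq\{0\}$.
\item If $\rho(h)\to0$, then $\rho(h)\leq Ch^{-\alpha}$ for some $\alpha>0$.
\item If {\rm(E)} holds, then $\rho(h)\leq Ce^{-ch}$. Otherwise $\rho(h)\geq ch^{-\beta}$ for some $\beta<\infty$ and all $h\in\N$.
\item Condition {\rm(E)} holds if $m\leq2$ or if $\sigma$ has no zeros.
\end{enumerate}
For Gaussian $X$, all statements hold with $\theta$ in place of $\rho$.
\end{Theorem}
\begin{proof}See Section \ref{sec5-2}.\end{proof}

Since $|r(t)|\leq r(0)^{1/2}\rho(|t|)$ for $t\neq0$, a Gaussian field has exponentially decaying $\theta$-lex-coefficients if and only if it has an analytic spectral density and satisfies (E). By Lemma \ref{lem:linear}, these two conditions are necessary for every field with a moment of order greater than two.

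\subsection{Decay rates that force $\theta$-lex weak dependence}

We call $\omega:[1,\infty)\to[0,\infty)$ a \emph{weight} if it is increasing, $\omega(e^x)$ is convex in $x$, and $\omega(s)/\log s\to\infty$.

\begin{Theorem}\label{thm:dimension}
\begin{enumerate}[(i)]
\item Let $m\leq2$ and let $\omega$ be a weight. All Gaussian fields with $r(t)=O(e^{-\omega(|t|)})$ are $\theta$-lex weakly dependent if and only if $\int_1^\infty\omega(s)s^{-2}ds=\infty$.
\item Let $m\geq3$ and let $(\varepsilon_h)$ be any positive sequence. There are real summable coefficients $a(t)=O(\varepsilon_{|t|})$ with the following property. For any centered i.i.d.\ variables $\xi_y$ of variance one, the field $X_t=\sum_ya(t-y)\xi_y$ has $r(t)=O(\varepsilon_{|t|})$ and is not $\theta$-lex weakly dependent, even after permuting or reflecting the coordinates.
\end{enumerate}
\end{Theorem}
\begin{proof}See Section \ref{sec5-2}.\end{proof}

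For infinitely divisible $\xi_y$, the field in (ii) is the lattice sample of an MMAF with a piecewise constant kernel. By \cite[Proposition 3.19]{CSS}, its $\eta$-coefficients can be made to decay faster than any prescribed positive sequence.

\subsection{Examples}

\begin{Proposition}\label{prop:examples}
\begin{enumerate}[(i)]
\item The Gaussian field on $\Z^3$ with the analytic spectral density
\[
f(\lambda)=(2+\cos\lambda_1)\Big(\cos\lambda_3-\tfrac12\sqrt{2+\cos\lambda_2}\Big)^2
\]
satisfies $ch^{-1/2}\leq\theta(h)\leq Ch^{-1/2}$.
\item There is a Gaussian field $X$ on $\Z^2$ such that every $X^M$ has exponentially decaying $\theta$-lex-coefficients, although $X_0$ is a function of $(X_t)_{|t|\geq h}$ for every $h$. In particular, $X$ is not $\alpha_{\infty,1}$-mixing.
\end{enumerate}
\end{Proposition}
\begin{proof}See Section \ref{sec5-2}.\end{proof}

\section{Mixed moving average fields}\label{sec4}

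Let $\Lambda$ be a real-valued L\'evy basis on $S\times\R^m$ with characteristic quadruplet $(\gamma,\Sigma,\nu,\pi)$, as in \cite[Section 3.1]{CSS}. We assume that it is centered and has finite variance, normalized by $\Sigma+\int x^2\nu(dx)=1$. Integration against $\Lambda$ is then an isometry from $L^2(S\times\R^m)$ into $L^2(\Omega)$. For a non-zero real kernel $\kappa\in L^2(S\times\R^m)$, consider
\begin{equation}\label{eq:mmaf}
X_t=\int_S\int_{\R^m}\kappa(A,t-s)\,\Lambda(dA,ds),\qquad t\in\Z^m.
\end{equation}
Put $\mathcal E=L^2(S\times[0,1)^m)$ and define $\kappa_t\in\mathcal E$ by $\kappa_t(A,s)=\kappa(A,t-s)$. Then $r(t)=\sum_y\langle\kappa_{t-y},\kappa_{-y}\rangle$. So $X$ has the spectral density $f=\norm{\hat\kappa}_{\mathcal E}^2$, where $\hat\kappa=\sum_t\kappa_te_t$.

\begin{Theorem}\label{thm:mmaf}
Let $X$ be given by (\ref{eq:mmaf}) with $\Sigma>0$.
\begin{enumerate}[(i)]
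\item Condition {\rm(C)} implies that $X$ is $\theta$-lex weakly dependent. The converse holds if $X$ is correlated in time.
\item Suppose that $\norm{\kappa_t}_{\mathcal E}\leq Ce^{-c|t|}$, and that $m\leq2$ or $\sigma$ has no zeros. Then $\theta(h)$ decays exponentially.
\end{enumerate}
\end{Theorem}
\begin{proof}See Section \ref{sec5-3}.\end{proof}

In case (ii), the central limit theorem \cite[Theorem 2.9]{CSS} applies as soon as $X_0$ has a moment of order greater than two, whatever the support of the kernel. The next result shows that a Gaussian part is exactly what is needed for (i) to hold for all kernels.

\begin{Proposition}\label{prop:jump}
Let $\Sigma=0$, and let $f\geq0$ be any non-zero, even, integrable function on $\T^m$. There is a kernel $\kappa\in L^2$ such that (\ref{eq:mmaf}) has spectral density $f$ and $X_0$ is a function of $(X_t)_{t\in V^h}$ for every $h$. In particular, $\theta(h)\geq E|X_0|>0$ for all $h$.
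\end{Proposition}
\begin{proof}See Section \ref{sec5-3}.\end{proof}

\section{Proofs}\label{sec5}

\subsection{Proofs of Section \ref{sec2}}\label{sec5-1}

We complexify and identify $X_t$ with $e_{-t}\in L^2(\mu)$. Call a polynomial $B$ \emph{$h$-admissible} if its spectrum lies in $-V^h$. These polynomials are dense in $H_h$. They have the form $B=\sum_{n\geq0}B_n(w)z^n$, and
\begin{equation}\label{eq:gap}
\int B_nQ\,dw=0\quad\text{if $n<h$ and $Q$ is a polynomial of degree less than $h$.}
\end{equation}
Suppose that part (a) of (C) holds, and let $d_n(w)$ be the Taylor coefficients of $Bg_w\in H^2$. Then
\begin{equation}\label{eq:d}
B_n=\sum_{j=0}^nc_jd_{n-j},\qquad\sum_{n\geq0}\int|d_n|^2\,dw=\norm{B}_\mu^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(iii)$\Rightarrow$(ii). Let $Y\in\bigcap_hH_h$, and choose $h$-admissible polynomials $B^{(h)}\to Y$. By (\ref{eq:d}), the corresponding $d_n^{(h)}$ converge in $L^2$ to functions $d_n$ with $\sum_n\norm{d_n}_2^2=\norm{Y}_\mu^2$.

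Fix $n$. Taking a product, we find a polynomial $P\neq0$ with $Pc_0,\ldots,Pc_n\in L^2$. By the Cauchy--Schwarz inequality,
\[
PB_n^{(h)}\longrightarrow P\sum_{j=0}^nc_jd_{n-j}\quad\text{in }L^1.
\]
By (\ref{eq:gap}), each Fourier coefficient of the left-hand side vanishes for large $h$. Hence $\sum_{j\leq n}c_jd_{n-j}=0$ almost everywhere. Since $c_0>0$, induction gives $d_n=0$ for all $n$, so $Y=0$.

(ii)$\Rightarrow$(i). The projections onto the decreasing spaces $H_h$ converge strongly to the projection onto their intersection.

(i)$\Rightarrow$(iii). Let $\varphi_h$ be the projection of $1$ onto $H_h$. The Fourier coefficients of the measure $(1-\bar\varphi_h)\mu$ vanish on $V^h$. After subtracting a polynomial, they vanish at every $t<_{lex}0$. By a theorem of Helson and Lowdenslager, the singular part of a measure with the latter property has integral zero, see \cite{HL} or \cite[Theorem 8.2.3]{R62}. Thus the singular part $\mu_s$ of $\mu$ satisfies $\int(1-\bar\varphi_h)\,d\mu_s=0$. Since $\norm{\varphi_h}_\mu\to0$, we get $\mu_s=0$.

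Let $f$ be the density and put $\psi=(1-\bar\varphi_h)f$. Then
\begin{equation}\label{eq:dual}
\begin{gathered}
\int|\psi|^2/f\leq r(0),\qquad\int|\psi-f|^2/f=\rho(h)^2,\\
\psi_n=0\text{ for }n\leq-h,\qquad\psi_n\text{ is a polynomial of degree less than $h$ for }n<0.
\end{gathered}
\end{equation}
These properties hold whenever $\mu$ has a density. Under (i) they show that $\psi\to f$ in $L^1$ as $h\to\infty$.

Let $N=\sup\{n:f_{-n}\neq0\}$. As $X$ is correlated in time, $1\leq N\leq\infty$. Take $n\geq1$ with $f_{-n}\neq0$, and then $h$ so large that $\psi_{-n}\neq0$. Let $L\geq n$ be maximal with $\psi_{-L}\neq0$.

The polynomial $\psi_{-L}$ is non-zero almost everywhere. So, for almost every $w$, the function $z^L\psi(\cdot,w)$ is a non-zero element of $H^1$, and $\log|\psi(\cdot,w)|$ is integrable. Now the inequality $\log f\geq2\log|\psi|-|\psi|^2/f$ proves (a).

For almost every $w$, the quotient $z^L\psi(\cdot,w)/g_w$ lies in the Smirnov class and has square integrable boundary values. It therefore belongs to $H^2$, with squared norm $\int|\psi|^2/f\,d\lambda_1$. By (\ref{eq:dual}), its Taylor coefficients satisfy
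\[
\psi_{-L}c_j+\psi_{1-L}c_{j-1}+\dots+\psi_{j-L}c_0\in L^2(\T^{m-1}),\qquad j\geq0.
\]
For $j<L$ all rows appearing here are polynomials. Multiplying by $\psi_{-L}^j$ and using induction, we obtain $\psi_{-L}^{j+1}c_j\in L^2$ for $j<L$.

If $N=\infty$, then $L$ can be taken arbitrarily large, and (b) follows. If $N<\infty$, we have (b) at least for $j=0$. In this case $f(\cdot,w)$ is a polynomial of degree at most $N$. The Fej\'er--Riesz theorem gives $g_w(z)=g_w(0)\prod_{i=1}^N(1-\zeta_iz)$ with $|\zeta_i|\leq1$. Hence $|c_j|\leq\binom{j+N-1}{j}c_0$, and (b) holds for every $j$.

The statement on $\theta$-lex weak dependence follows from Lemma \ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
(i) The field $X^M$ is correlated in time exactly when $r(t)\neq0$ for some $t$ with $v\cdot t\neq0$. It has a spectral density exactly when $X$ has one, namely $f(M^{\top}\lambda)$. The circles $\lambda_1\mapsto M^\top(\lambda_1,w)$ are the cosets of the subgroup $\T_v=\{sv:s\in\T\}$. Polynomials in $w$ correspond to the $\T_v$-invariant polynomials on $\T^m$. Another matrix with first row $\pm v$ parametrizes each coset in the same way up to a rotation or reflection, and neither changes $\Delta$ or $|c_j|$.

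(ii) List the primitive vectors outside $\mathcal D$ as $\pm v_1,\pm v_2,\ldots$, and put $\ell_i=dist(\cdot,\T_{v_i})^{-1/2}$. For each $i$, fix finitely many integer vectors spanning $v_i^\perp$. If $v\neq\pm v_i$ is primitive, one of them, say $k$, has $k\cdot v\neq0$. We have $\ell_i\leq C_i|e_k-1|^{-1/2}$, and $e_k$ is uniformly distributed on the unit circle along each coset of $\T_v$. So the mean of $\ell_i$ over such a coset is at most a constant $b_i$ depending only on $i$. Define
\[
f=\Big(2m+\sum_{j=1}^m\cos\lambda_j\Big)^{s}\exp\Big(-\sum_i2^{-i}b_i^{-1}\ell_i\Big),\qquad0<s<1.
\]
This function is even, bounded and positive almost everywhere. For each $v$, at most one value of $s$ makes it $\T_v$-invariant. Avoiding these countably many values, we make every $X^M$ correlated in time.

If $v\in\mathcal D$, the geometric mean $\Delta$ of $X^M$ is bounded below, and (C) holds by Proposition \ref{prop:geo}. If $v=\pm v_i$, then $\Delta(w)\leq C\exp(-c|w|^{-1/2})$ near $w=0$. For a polynomial $P\neq0$, the integral of $|P|^2$ over $\{|w|<\varepsilon\}$ is bounded below by a constant times a power of $\varepsilon$. Hence $|P|^2/\Delta\notin L^1$, and (C) fails. Theorem \ref{thm:main} completes the proof.
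\end{proof}

\subsection{Proofs of Section \ref{sec3}}\label{sec5-2}

\begin{Lemma}\label{lem:sublevel}
Let $\mathcal K$ be a compact subset of $C^\infty(\T;\R)$, no member of which has a zero of infinite order. Then $\sup_{F\in\mathcal K}\int|F|^{-\alpha}<\infty$ for some $\alpha>0$.
\end{Lemma}
\begin{proof}
By compactness, there are $d\in\N$ and $\delta>0$ such that $\max_{k\leq d}|F^{(k)}(x)|\geq2\delta$ for all $F\in\mathcal K$ and $x\in\T$. The derivatives up to order $d+1$ are uniformly bounded. So $\T$ splits into a bounded number of arcs, on each of which $|F^{(k)}|\geq\delta$ for one $k\leq d$. For $k\geq1$, the part of such an arc where $|F|\leq\varepsilon$ has measure at most $C_k(\varepsilon/\delta)^{1/k}$, by the sublevel set estimate \cite[Section 2]{CCW}. Any $\alpha<1/d$ will therefore do.
\end{proof}

The next lemma shows that, for analytic $f$, the geometric and arithmetic means are comparable even near their zeros.

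\begin{Lemma}\label{lem:analytic}
Let $X$ have exponentially decaying covariances. Then part (a) of {\rm(C)} holds, and there is $\beta\geq1$ such that
\begin{equation}\label{eq:analytic}
|f_n|\leq Ce^{-c|n|}\sigma\quad\text{on }\T^{m-1},\qquad|c_j|^2\leq C(1+j)^\beta/\sigma\quad\text{on }\{\sigma>0\}.
\end{equation}
Consequently, uniformly in $h$ and in $h$-admissible $B$,
\begin{equation}\label{eq:rows}
\norm{B_n}_\sigma\leq C(1+n)^\beta\norm{B}_\mu,\qquad n\geq0.
\end{equation}
\end{Lemma}
\begin{proof}
The rows $f_n$ extend holomorphically to a common complex neighborhood $U$ of $\T^{m-1}$, where $|f_n|\leq Ce^{-c|n|}$. For $m=1$ this is already the first bound. For $m\geq2$, fix $w_0\in\T^{m-1}$. The ring of holomorphic germs at $w_0$ is Noetherian, so all $f_n$ lie in the ideal generated by finitely many rows $f_k$, $|k|\leq n_0$.

We use Cartan's division lemma with bounds \cite[Section II.D]{GR}. It provides a neighborhood $U'$ of $w_0$ on which every bounded holomorphic function $F$ on $U$ with germ in this ideal equals $\sum_{|k|\leq n_0}p_kf_k$, with $\sup_{U'}|p_k|\leq C\sup_U|F|$. Apply this to $F=f_n$, and note that $|f_k|\leq\sigma$ at real points because $f\geq0$. This proves the first bound near $w_0$, and compactness gives it everywhere.

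The functions $f(\cdot,w)/\sigma(w)$ with $\sigma(w)>0$ thus have mean one and Fourier coefficients bounded by $Ce^{-c|n|}$. The real functions with these two properties are analytic and non-zero, and they form a compact subset of $C^\infty(\T)$. By Lemma \ref{lem:sublevel}, $\int f^{-\alpha}d\lambda_1\leq C\sigma^{-\alpha}$ for some $\alpha\in(0,1)$. This gives (a), since the analytic function $\sigma$ is positive almost everywhere.

Jensen's inequality for the Poisson kernel now yields
\[
|g_w(z)|^{-2\alpha}\leq\frac2{1-|z|}\int f^{-\alpha}\,d\lambda_1\leq\frac{C\sigma(w)^{-\alpha}}{1-|z|}.
\]
Cauchy's estimate on $|z|=1-1/(j+2)$ proves the second bound with $\beta=1/\alpha$. Finally, (\ref{eq:rows}) follows from (\ref{eq:d}) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
(i) We have $c_0^2=1/\Delta\geq1/\sigma$. Together with (\ref{eq:analytic}), this shows that (C) is equivalent to $\ia\neq\{0\}$. Apply Theorem \ref{thm:main}.

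We next prepare the upper bounds. For $0\leq n<h$, let $\delta_n(h)$ be the infimum of $\norm{f_{-n}-Q}_{1/\sigma}$ over polynomials $Q$ of degree less than $h$. For $h$-admissible $B$ we have $\langle B,1\rangle_\mu=\sum_{n\geq0}\int B_nf_{-n}\,dw$. By (\ref{eq:gap}), we may subtract $Q$ from $f_{-n}$ when $n<h$. Lemma \ref{lem:analytic} then gives
\begin{equation}\label{eq:upper}
\rho(h)\leq C\sum_{n=0}^{h-1}(1+n)^\beta\delta_n(h)+Ce^{-ch}.
\end{equation}
Here $\delta_0(h)$ may be replaced by $\rho'(h)$, because $B_0$ is $h$-admissible for the slice. Below, $S_h$ denotes the Fourier partial sum over frequencies of norm less than $h$.

(ii) If $X$ is not correlated in time, then $\rho=\rho'$. By induction on $m$ and by (i), we may therefore assume that $\ia\neq\{0\}$. Choose a real $P\in\ia\setminus\{0\}$ with $|P|\leq1$, for instance a multiple of the squared modulus of a non-zero element.

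For large $h$, choose $l\equiv1\pmod4$ with $ch\leq l\leq h$ and $l\deg P<h/2$. Put $K(x)=T_l(x)/(lx)$, where $T_l$ is the Chebyshev polynomial. Then $K(0)=1$, and on $[-1,1]$
\[
|K(x)|\leq\min(1,|lx|^{-1}),\qquad|1-K(x)|\leq l^2|x|,
\]
the latter by Markov's inequality. The polynomial $Q=(1-K(P))S_{h/2}f_{-n}$ has degree less than $h$, and
\[
f_{-n}-Q=K(P)f_{-n}+(1-K(P))(f_{-n}-S_{h/2}f_{-n}).
\]
In $L^2(1/\sigma)$, the first term has norm at most $Ce^{-cn}\norm{K(P)}_2$ by (\ref{eq:analytic}). The second has norm at most $Ch^2\norm{P}_{1/\sigma}e^{-c(n+h)}$. Thus (\ref{eq:upper}) gives
\begin{equation}\label{eq:cheb}
\rho(h)^2\leq C\int\min\big(1,(hP)^{-2}\big)\,dw.
\end{equation}
The exponentially small terms have been absorbed, as the integral is at least $h^{-2}$. The integral is at most $1/h$ plus the measure of $\{|P|\leq h^{-1/2}\}$, which proves (ii).

(iii) Assume (E). By induction on $m$, $\rho'$ decays exponentially. For $n\geq1$, (\ref{eq:E}) gives $f_{-n}=\sum_iP_i\,(u_i)_{-n}$. The choice $Q=\sum_iP_i\,S_{h/2}(u_i)_{-n}$ shows that $\delta_n(h)\leq Ce^{-ch}$ for large $h$, uniformly in $1\leq n<h$. By (\ref{eq:upper}), $\rho$ decays exponentially.

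Conversely, suppose that no bound $\rho(h)\geq ch^{-\beta}$ holds. We show (E). Since $\rho'\leq\rho$, induction on $m$ leaves only (\ref{eq:E}) to be proved. Let $\psi$ be as in (\ref{eq:dual}). The Cauchy--Schwarz inequality gives $|\psi_n|^2/\sigma\leq\int|\psi|^2/f\,d\lambda_1$. As $f$ is bounded, we obtain
\begin{equation}\label{eq:lower}
\psi_n\in\ia\quad\text{for }n<0,\qquad\norm{\psi-f}_2\leq C\rho(h).
\end{equation}
The ideal $\ia$ is closed under conjugation and has finitely many generators $P_1,\ldots,P_l$. Hence $Q_h=2\,\mathrm{Re}\sum_{n<0}\psi_nz^n$ is a combination of the $P_i$ with polynomial coefficients. Its degree is less than $h$, and $\norm{Q_h-(f-\sigma)}_2\leq C\rho(h)$. Therefore, for every $k$,
\[
\norm{Q_h-S_h(f-\sigma)}_{C^k}\leq C_kh^{k+m/2}\rho(h).
\]
By our assumption and the monotonicity of $\rho$, the right-hand side tends to zero along a sequence $h\to\infty$. Along this sequence, $Q_h\to f-\sigma$ in $C^k$.

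Fix a point of $\T^m$. In the ring of holomorphic germs at this point, let $I$ be the ideal generated by the $P_i$ and let $\mathfrak m$ be the maximal ideal. The $k$-jets of elements of $I$ form a finite-dimensional, hence closed, linear space. So $f-\sigma\in I+\mathfrak m^{k+1}$ for all $k$, and Krull's intersection theorem gives $f-\sigma\in I$.

The same membership then holds at all points of a sufficiently thin product of annuli around $\T^m$. This is a Stein domain. By Cartan's Theorem B \cite[Section VIII.A]{GR}, a holomorphic function on such a domain that is locally a holomorphic combination of $P_1,\ldots,P_l$ is globally one. This proves (\ref{eq:E}).

(iv) If $\sigma$ has no zeros, which includes the case $m=1$, then $1\in\ia$, and the same is true for all successive slices. Now let $m=2$. The function $\sigma$ has finitely many zeros $w_j$, of even orders $2k_j$. Hence
\begin{equation}\label{eq:P}
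c|P|^2\leq\sigma\leq C|P|^2\quad\text{for}\quad P(w)=\prod_j(e^{iw}-e^{iw_j})^{k_j}.
\end{equation}
An analytic function on $\T^2$ that is bounded by $C|P|$ equals $P$ times an analytic function, because its $w$-derivatives of order less than $k_j$ vanish on $\T\times\{w_j\}$. By (\ref{eq:analytic}), this applies to $f-\sigma$. Since $P\in\ia$, (E) follows.

The assertion on Gaussian fields is contained in Lemma \ref{lem:linear}.
\end{proof}

The remaining examples rest on the following observation.

\begin{Lemma}\label{lem:curve}
Let $\chi:\T\to(-1,1)$ be even and analytic, and put $q(x,y)=\cos y-\chi(x)$. Let $P$ be a polynomial on $\T^2$ with $|P|^2/q^2\in L^1$.
\begin{enumerate}[(i)]
\item If $\chi(x)=\sum_{n\geq1}b_n\cos nx$ with $0<b_n\leq1/(2\cdot n!)$, then $P=0$.
\item If $\chi(x)=\frac12\sqrt{2+\cos x}$, then $P$ vanishes on the curve $\cos y=-\chi(x)$.
\end{enumerate}
\end{Lemma}
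\begin{proof}
The zero set of $q$ is a smooth curve on which $\sin y\neq0$. Since $1/q^2$ is not integrable near any of its points, $P$ vanishes on it. Write $P=R_1(x,\cos y)+\sin y\,R_2(x,\cos y)$, where each $R_i$ is an algebraic polynomial in its second argument with coefficients that are polynomials on $\T$. The symmetry $y\mapsto-y$ gives $R_i(x,\chi(x))=0$ for all $x$ and $i=1,2$.

In case (i), $\chi$ is a holomorphic function of $e^{ix}\in\mathbb C\setminus\{0\}$. If some $R_i$ were non-zero, $\chi$ would be algebraic and would grow at most polynomially at $0$ and $\infty$. It would then be a Laurent polynomial, which it is not.

In case (ii), $\chi^2$ is a polynomial on $\T$. So $R_i(x,\pm\chi(x))=p_i(x)\pm\tilde p_i(x)\chi(x)$ for some polynomials $p_i,\tilde p_i$. Since $2+\cos x$ has simple complex zeros, $\chi$ is not a rational function of $e^{ix}$. Hence $p_i=\tilde p_i=0$.
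\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
(i) Suppose that the integral diverges. We first recall why a non-zero function $F$ on $\T$ with Fourier coefficients $O(e^{-\omega(|n|)/2})$ has no zero of infinite order. We have $|F^{(p)}|\leq CM_p$ with $M_p=\sup_{s\geq1}s^pe^{-\omega(s)/4}$. By convexity, the function $T(s)=\sup_{p\geq0}s^p/M_p$ satisfies $\log T(s)\geq\omega(s)/4-\log s$. Thus $\int_1^\infty s^{-2}\log T(s)\,ds=\infty$, which is the Denjoy--Carleman criterion for quasi-analyticity \cite[Theorem 19.11]{R87}.

For $m=1$ it follows that $\log f\in L^1$, which is (C). Let $m=2$ and fix $w_0\in\T$. The density $f$ is smooth, and the preceding observation applies to $\sigma$ and to every non-zero $\partial_w^kf(\cdot,w_0)$. As $\sigma$ does not vanish to infinite order at $w_0$, there is a smallest $k$ with $\partial_w^kf(\cdot,w_0)\not\equiv0$. Then $f=(w-w_0)^kF$ near $\T\times\{w_0\}$, where $F$ is smooth and $F(\cdot,w_0)$ has no zero of infinite order. By continuity, the same is true of $F(\cdot,w)$ for $w$ in a closed neighborhood of $w_0$.

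Lemma \ref{lem:sublevel} and Jensen's inequality give $\Delta(w)\geq c|w-w_0|^k$ on this neighborhood. By compactness, $\Delta\geq c|P|^2$ for a polynomial $P\neq0$. Now Proposition \ref{prop:geo} and Theorem \ref{thm:main} apply.

Suppose that the integral converges. By Ingham's construction \cite{I}, there is a non-zero even real function $p$ on $\T$, supported in $[-1,1]$, with Fourier coefficients $O(e^{-\omega(2|n|)})$. The density $f=\prod_{j\leq m}p(\lambda_j)^2$ has $r(t)=O(e^{-\omega(|t|)})$. It depends on $\lambda_1$ and has $\Delta=0$. So the corresponding Gaussian field is not $\theta$-lex weakly dependent.

(ii) We may assume that $(\varepsilon_h)$ is decreasing and bounded by one. Take $q$ from Lemma \ref{lem:curve}(i) with $b_n=\varepsilon_{4mn}/(2\cdot n!)$. Let $a(t)$ be the Fourier coefficients of the even real function
\[
\hat a(\lambda)=\prod_{i\neq j}q(\lambda_i,\lambda_j).
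\]
Then $f=\hat a^2$. Each variable occurs in fewer than $4m$ factors of $\hat a$ or $f$. So every contribution to a frequency $t$ with $|t|>4m$ contains some $b_n$ with $n\geq|t|/(4m)$. Hence $a(t)$ and $r(t)$ are $O(\varepsilon_{|t|})$.

The function $f$ is invariant under permutations and reflections of the coordinates, so it suffices to consider the standard order. It is not identically zero, but it has a zero on every circle $\T\times\{w\}$. Thus $X$ is correlated in time. Moreover $\sigma\leq Cq(\lambda_2,\lambda_3)^2$. Fubini's theorem and Lemma \ref{lem:curve}(i) give $\ia=\{0\}$. The claim follows from Theorem \ref{thm:rates}(i) and Lemma \ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(i) Write $w=(x,y)$ and take $q$ from Lemma \ref{lem:curve}(ii). Then $\sigma=2q^2$ and $f_{-1}=q^2/2$. The real polynomial $P=\cos^2y-\chi(x)^2$ belongs to $\ia$ and satisfies $|P|\leq1$. On its zero set, $\partial_yP\neq0$. So (\ref{eq:cheb}) gives $\rho(h)^2\leq C/h$.

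For the lower bound, let $h\geq2$ and take $\psi$ from (\ref{eq:dual}). By (\ref{eq:lower}) and Lemma \ref{lem:curve}(ii), $\psi_{-1}$ vanishes where $\cos y=-\chi(x)$. At these points $f_{-1}=2\chi^2\geq1/2$. For each $x$, the function $(\psi_{-1}-f_{-1})(x,\cdot)$ is therefore a polynomial of degree at most $h$ whose modulus reaches $1/2$. Its squared $L^2$-norm is at least $1/(4(2h+1))$. Integrating over $x$ and using (\ref{eq:lower}), we get $\rho(h)^2\geq c/h$. Lemma \ref{lem:linear} transfers both bounds to $\theta$.

(ii) Take $f=q^2$ with $q$ from Lemma \ref{lem:curve}(i). Every $X^M$ has an analytic spectral density, so Theorem \ref{thm:rates} gives exponential decay. Suppose that $\varphi\in L^2(f)$ is orthogonal to all $e_t$ with $|t|\geq h$. Then $\varphi f$ is a polynomial in $L^2(1/q^2)$, so $\varphi=0$. Hence $X_0$ lies in the closed span of $(X_t)_{|t|\geq h}$.
\end{proof}

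\subsection{Proofs of Section \ref{sec4}}\label{sec5-3}

\begin{proof}[Proof of Theorem \ref{thm:mmaf}]
Let $H$ be the closed linear span of $X$. We identify an element of $H$ both with its integrand in $L^2(S\times\R^m)$ and with its representative in $L^2(f)$. For $y\in\Z^m$, let $D_y:H\to\mathcal E$ restrict the integrand to the cell $S\times(y+[0,1)^m)$ and translate it back. Then $D_yX_t=\kappa_{t-y}$, so in spectral terms
\begin{equation}\label{eq:Dy}
D_yB=\int Be_y\hat\kappa\,d\lambda=\int B\,\frac{e_y\hat\kappa}f\,f\,d\lambda.
\end{equation}
This is a Hilbert--Schmidt operator, with $\norm{D_y}_{HS}^2=\int\norm{\hat\kappa}_{\mathcal E}^2/f\leq1$. Put
\[
\tau(R,h)^2=\sum_{|y|\leq R}\norm{D_y|_{H_h}}_{HS}^2,\qquad\eta_R^2=\sum_{|y|>R}\norm{\kappa_y}_{\mathcal E}^2.
\]
From $E[YX_0]=\sum_y\langle D_yY,\kappa_{-y}\rangle$ for $Y\in H_h$, we get $\rho(h)\leq\norm{\kappa}_2\tau(R,h)+\eta_R$. We claim that
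\begin{equation}\label{eq:theta}
\theta(h)\leq2\rho(h)+2\eta_R+\Sigma^{-1/2}\norm{\kappa}_2\,\tau(R,h).
\end{equation}

Decompose $\Lambda=W+J+J'$ into independent centered parts. Here $W$ is Gaussian, $J$ is the compensated jump part on the cells with $|y|\leq R$, and $J'$ is the compensated jump part on the other cells. Take $\Gamma,F,G$ as in the definition of $\theta(h)$. Let $k_1,\ldots,k_l$ be a real orthonormal basis of the span of the integrands of $X_\Gamma$. Write the integrand of $X_0$ as $k=k^{\parallel}+k^\perp$, with $k^{\parallel}$ in this span and $k^\perp$ orthogonal to it. Then $\norm{k^\parallel}_2\leq\rho(h)$. The variable $\tilde X=W(k^\perp)+J(k)$ satisfies
\[
E|X_0-\tilde X|\leq\rho(h)+\eta_R,\qquad\norm{\tilde X}_2\leq\norm{\kappa}_2.
\]

Let $\mathbf W,\mathbf J,\mathbf J'\in\R^l$ be the vectors of integrals of the $k_i$ against $W,J,J'$. We can write $F(X_\Gamma)=\tilde F(\mathbf W+\mathbf J+\mathbf J')$ with $|\tilde F|\leq1$. The pair $(\mathbf W,\mathbf J')$ is independent of $(\mathbf J,\tilde X)$. Therefore
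\[
Cov(F(X_\Gamma),G(\tilde X))=Cov(\Phi(\mathbf J),G(\tilde X)),\qquad\Phi(x)=E[\tilde F(\mathbf W+x+\mathbf J')].
\]
The densities of $N(x,\Sigma I_l)$ and $N(x',\Sigma I_l)$ are at $L^1$-distance at most $\Sigma^{-1/2}\norm{x-x'}_2$. So $\Phi$ is $\Sigma^{-1/2}$-Lipschitz, whatever the value of $l$. Furthermore,
\[
E\norm{\mathbf J}_2^2\leq\sum_{|y|\leq R}\sum_{i=1}^l\norm{D_yk_i}_{\mathcal E}^2\leq\tau(R,h)^2.
\]
By the Cauchy--Schwarz inequality, the covariance above is at most $\Sigma^{-1/2}\tau(R,h)\norm{\kappa}_2$ in modulus. Replacing $\tilde X$ by $X_0$ changes it by at most $2E|X_0-\tilde X|$. This proves (\ref{eq:theta}).

(i) Under (C), the projections onto $H_h$ tend strongly to zero by Theorem \ref{thm:main}. Since the $D_y$ are Hilbert--Schmidt, $\tau(R,h)\to0$ for fixed $R$. Let $h\to\infty$ and then $R\to\infty$ in (\ref{eq:theta}). The converse is part of Theorem \ref{thm:main}.

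(ii) The covariances decay exponentially, so Lemma \ref{lem:analytic} applies. Take $P=1$ if $\sigma$ has no zeros, and take $P$ from (\ref{eq:P}) otherwise. By (\ref{eq:analytic}), $\norm{\hat\kappa}_{\mathcal E}^2=f\leq C|P|^2$. The division argument following (\ref{eq:P}) also works for $\mathcal E$-valued functions. It gives $\hat\kappa=P\sum_tu_te_t$ with $\norm{u_t}_{\mathcal E}\leq Ce^{-c|t|}$. For $h$-admissible $B$, (\ref{eq:Dy}) becomes
\[
D_yB=\sum_t\widehat{BP}(t)\,u_{-t-y}.
\]
The Fourier coefficient $\widehat{BP}(t)$ vanishes for $|t|<h-\deg P$. By (\ref{eq:rows}), it is always bounded by $C(1+|t|)^\beta\norm{B}_\mu$. So $D_y|_{H_h}$ is a sum of operators of rank one, and
\[
\norm{D_y|_{H_h}}_{HS}\leq C\sum_{|t|\geq h-\deg P}(1+|t|)^\beta e^{-c|t+y|}.
\]
This is exponentially small in $h$, uniformly over $|y|\leq h/2$. With $R=h/2$, all three terms in (\ref{eq:theta}) decay exponentially.
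\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jump}]
Take $\lambda_1\in(-\pi,\pi]$. The sets $E_k=\{\lambda:\pi/(k+1)<|\lambda_1|\leq\pi/k\}$, $k\in\N$, partition $\T^m$ up to a null set. Let $a_k(t)$ be the Fourier coefficients of $\sqrt f\,1_{E_k}$, which are real. Let $C_k\subset[0,1)^m$ be disjoint sets of volumes $v_k\in(0,2^{-k}]$, to be chosen below. Define the kernel by
\[
\kappa_t=\sum_ka_k(t)v_k^{-1/2}1_{S\times C_k}.
\]
Then $\norm{\hat\kappa}_{\mathcal E}^2=f$. Moreover $X=\sum_kX^{(k)}$ with independent layers, where $X^{(k)}$ has spectral density $f1_{E_k}$.

The closure of $\{e^{i\lambda_1}:\lambda\notin E_k\}$ is a proper subset of the unit circle. By Runge's theorem, $z^{-k}$ is a uniform limit of algebraic polynomials on this set. By symmetry, their coefficients can be taken real. So there is a finite sum $B^{(k)}=\sum_{n\geq k}\beta_{kn}z^n$ with real coefficients and $|1-B^{(k)}|\leq1/k$ outside $E_k$. It does not depend on the volumes. Put $Y_k=\sum_n\beta_{kn}X_{(-n,0,\ldots,0)}$.

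The layers other than $X^{(k)}$ contribute to $X_0-Y_k$ a variable of variance at most $r(0)/k^2$. The layer $X^{(k)}$ contributes
\[
Z_k=v_k^{-1/2}\sum_yp_k(y)\,\Lambda(S\times(y+C_k)),
\]
where $p_k\in\ell^2(\Z^m)$ does not depend on the volumes. With $\Psi(s)=\int(e^{isx}-1-isx)\,\nu(dx)$, we have
\[
E[e^{isZ_k}]=\exp\Big(\sum_yv_k\Psi\big(sp_k(y)/\sqrt{v_k}\big)\Big).
\]
Now $|\Psi(s)|\leq s^2/2$, and $\Psi(s)/s^2\to0$ as $|s|\to\infty$. By dominated convergence, $Z_k\to0$ in probability as $v_k\to0$. Choose $v_k$ so small that $|Z_k|>1/k$ has probability at most $1/k$.

Then $Y_k\to X_0$ in probability. For $k\geq h$, the variable $Y_k$ is a function of $(X_t)_{t\in V^h}$, and hence so is $X_0$, almost surely. The bound $\theta(h)\geq E|X_0|$ follows from the proof of Lemma \ref{lem:linear}.
\end{proof}

\end{document}
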